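\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide,dsfont}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Optimal noise scaling in local feedback stabilization\\ of GHZ states and other multi-qubit states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
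We determine how closely a pure state of $n$ qubits can be maintained against Markovian noise of small rate $\gamma$, when each control coupling involves at most $k$ qubits and the control strength per qubit is at most $g$. We assume that the target is not a common eigenvector of the noise operators. If the controller may use an arbitrary ideal ancilla, then the optimal long-run infidelity is of order either $\gamma$ or $\gamma^{2/3}$, and a linear-algebraic test decides which. For Greenberger--Horne--Zeilinger (GHZ) states under dephasing or depolarizing noise and $k\le n/4$, the order is $\min\{1,(n\gamma/g)^{2/3}\}$, with absolute constants. For feedback based on diffusive measurements and engineered dissipation, without ancilla, we show that the optimal order is $\gamma^{1/2}$ for almost every target, provided that $k\ge2$ and $n$ is large enough. One ancilla qubit then suffices to reach $\gamma^{2/3}$. Finally, we treat dephased GHZ states with only imperfect $z$-type measurements and $2\le k<n/2$. The optimal order is $\gamma^{1/2}$ if the measurements are always on, and $\gamma^{2/3}$ if they can be switched off.
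\end{abstract}

\section{Introduction}
Feedback stabilization aims at keeping a quantum state available in spite of noise. For continuously measured systems, asymptotic and exponential stabilization results are known for many noiseless models, see~\cite{MvH07} and the survey~\cite{LZGD26}. For multi-qubit targets there is an additional constraint, since physical couplings involve few qubits at a time.

Concerning GHZ states, Liang, Amini and Mason~\cite{LAM22} obtained exponential stabilization by combining $z$-type (parity) measurements with a measurement of $\sigma_x^{\otimes n}$, which acts on all the qubits at once. They asked what can be achieved when this channel is removed, and proposed robustness as a further research line. In reservoir engineering, Ticozzi and Viola~\cite{TV14} proved that no time-independent Lindblad generator whose terms act on fewer than $n/2$ qubits stabilizes a GHZ state exactly. Martin and Sarlette~\cite{MS23} extended this obstruction to systems with ancillas and designed approximate schemes based on occasional resets. For a dissipative scheme with auxiliary levels and oscillators, Reiter, Reeb and S{\o}rensen~\cite{RRS16} estimated a preparation time growing as the inverse square root of the error. General fidelity bounds in terms of the strengths of control and noise are given in~\cite{KY19,OMG25}.

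These works leave open how much fidelity locality costs once \emph{all} controllers are allowed. In this paper we answer this question at the level of orders of magnitude. Let $\psi$ be the target, and let $E_l$ be the Lindblad operators of a noise of rate $\gamma$. Suppose that the components $\chi_l$ of $E_l\psi$ orthogonal to $\psi$ are not all zero. Let $\cD$ be the common kernel of all sums of $k$-qubit operators which annihilate $\psi$. For couplings of bounded strength on at most $k$ qubits, we prove the following.
\begin{itemize}
\item With an arbitrary ideal ancilla, the optimal long-run infidelity is of order $\gamma$ if every $\chi_l$ is orthogonal to $\cD$, and of order $\gamma^{2/3}$ otherwise (Theorem~\ref{thm:main}). For GHZ states under dephasing or depolarizing noise and $k\le n/4$, we also find the exact order in $n$ (Theorem~\ref{thm:ghz}).
\item Suppose that $k\ge2$ and that no nonzero sum of $3k$-qubit operators annihilates $\psi$, as is the case for almost every $\psi$ when $n$ is large. Without ancilla, the optimal order is then $\gamma^{1/2}$, even with adaptive, perfectly efficient diffusive measurements and engineered dissipation. With one ancilla qubit it is $\gamma^{2/3}$ (Theorem~\ref{thm:mb}).
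\item For dephased GHZ states with only imperfect $z$-type measurements and $2\le k<n/2$, the optimal order is $\gamma^{1/2}$ for permanent measurements and $\gamma^{2/3}$ for switchable ones (Theorem~\ref{thm:z}).
\end{itemize}
Each lower bound holds for all time-dependent and history-dependent controllers of the class considered, and is matched by an explicit controller. Advantages of coherent over measurement-based feedback are known in other settings~\cite{JWW14,BJ17}. Here the advantage appears in the exponent of the noise rate. To our knowledge, the classification and the lower bounds of orders $\gamma^{2/3}$ and $\gamma^{1/2}$ are new.

The exponents have a simple origin. An error along $\cD$ cannot be detected locally without disturbing the target. We show that a controller which keeps the infidelity near $\eps$ needs a time of order $\eps^{-1/2}$ to remove such an error, and a time of order $\eps^{-1}$ in the two restricted settings with exponent $1/2$. Errors accumulate at rate $\gamma$ in the meantime. Our lower bounds adapt the hybrid argument of quantum query complexity~\cite{BBBV97}, and the effect of a permanent measurement resembles that of a faulty oracle~\cite{RS08}. The amplification step in our controllers, where a weakly rotated qubit controls a reflection, comes from interaction-free measurement~\cite{KWHZK95}, in a form close to that of~\cite{NSBU16}.

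Section~\ref{sec:model} describes the model. In Section~\ref{sec:general} we establish the dichotomy for general local controllers. Section~\ref{sec:mb} deals with controllers without ancilla, and Section~\ref{sec:z} with $z$-type measurements. One computation is deferred to the appendix.

\textit{Notations:} We write $X_i,Y_i,Z_i$ for the Pauli matrices on the $i$-th qubit, $X_S:=\prod_{i\in S}X_i$ and $\bar X:=X_1\cdots X_n$. The adjoint of $A$ is $A^*$, its operator norm is $\|A\|$, and $\langle A,B\rangle:=\Tr(A^*B)$. Tensor factors $\one$ are omitted. The relation $f\asymp h$ means that $ch\le f\le Ch$ for all small $\gamma>0$. Positive constants $c,C$ may change from line to line. Unless they are called absolute, they may depend on the fixed data of the problem, but not on $\gamma$, on the initial state, or on the controller in a lower bound.

\section{Multi-qubit systems with local controllers and noise}
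\label{sec:model}
We consider $n$ qubits and a target unit vector $\psi\in\mathbb C^N$, where $N=2^n$. We set $\Pi:=\one-\psi\psi^*$. The controller may contain an ancilla of any finite dimension. The joint evolution is given by the linear stochastic master equation
\begin{equation}
d\varrho_t=(\cL_t+\gamma\cN)(\varrho_t)\,dt+\sum_{j=1}^m\sqrt{\eta_j}\,(L_j\varrho_t+\varrho_tL_j^*)\,dy_j(t),
\label{eq:sme}
\end{equation}
where $\varrho_0$ is a density matrix, $\eta_j\in[0,1]$, and
\begin{align*}
\cL_t(\varrho)&:=G\varrho+\varrho G^*+\textstyle\sum_jL_j\varrho L_j^*,& G&:=-iH-\textstyle\frac12\sum_jL_j^*L_j,\\
\cN(\varrho)&:=G_\cN\varrho+\varrho G_\cN^*+\textstyle\sum_lE_l\varrho E_l^*,& G_\cN&:=-iH_\cN-\textstyle\frac12\sum_lE_l^*E_l.
\end{align*}
The record $y$ is a standard Wiener process under a reference probability, with expectation $\E_0$. The physical probability, with expectation $\E$, has density $\Tr(\varrho_t)$ up to time $t$. Under it, $\rho_t:=\varrho_t/\Tr(\varrho_t)$ solves the usual nonlinear equation~\cite{BG09}. A channel with $\eta_j=0$ represents engineered dissipation.

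The controller chooses the total Hamiltonian $H=H^*$ and the $L_j$ as bounded progressively measurable functions of the record and of independent random variables. This includes state feedback and filters with arbitrary memory. The noise is fixed, unobserved, and acts on the qubits. We assume $H_\cN=H_\cN^*$, normalize $\|E_l\|\le1$, and set
\[
\Gamma:=2\gamma\Big(\|H_\cN\|+\sum_l\|E_l\|^2\Big),\qquad \chi_l:=\Pi E_l\psi .
\]
By Duhamel's formula, removing the noise during a time $T$ changes the mean state by at most $\Gamma T$ in trace norm. We make the following assumption in the whole paper.
\begin{enumerate}
\item[\textbf{(A0)}] $\chi_l\ne0$ for at least one $l$.
\end{enumerate}

\begin{definition}
Let $k\ge1$ and $g>0$. A controller is \emph{$k$-local with strength $g$} if $H=\sum_{|S|\le k}H_S$, where $H_S=H_S^*$ acts on the qubits in $S$ and the ancilla, if each $L_j$ acts on a set $S_j$ of at most $k$ qubits and the ancilla, and if at all times
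\[
\sum_{S\ni i}\|H_S\|+\sum_{j:\,S_j\ni i}\|L_j\|^2\le g,\qquad i=1,\dots,n.
\]
Its \emph{infidelity} and \emph{long-run infidelity} are
\[
\eps(t):=\E_0\Tr(\Pi\varrho_t),\qquad \bar\eps:=\limsup_{t\to\infty}\frac1t\int_0^t\eps(s)\,ds .
\]
We denote by $\eps_*(\gamma)$ the infimum of $\bar\eps$ over these controllers, and by $\eps_{\rm mb}(\gamma)$ the infimum over those without ancilla, which we call \emph{measurement-based}.
\end{definition}
Terms acting on the ancilla alone may be arbitrarily strong. All our estimates hold for every initial state.

Several of our controllers repeat a \emph{cycle}, that is, a controller on $[0,T]$ which uses only its own record, starts from a fixed ancilla state, and resets the ancilla to this state at the end.

\begin{lemma}
\label{lem:cycle}
Suppose that a cycle of length $T$ has the following properties when $\gamma=0$.
\begin{enumerate}
\item[(i)] From $\psi$, the final infidelity and the time-averaged infidelity are at most $\alpha$.
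\item[(ii)] From any state supported in $\psi^\perp$, the final infidelity is at most $1-p$, where $p>0$.
\end{enumerate}
Then its repetition in presence of noise satisfies $\bar\eps\le18(\alpha+\Gamma T)/p^2$.
\end{lemma}
\begin{proof}
By linearity, the noiseless infidelity at time $t$ from a state $\sigma$ is $\Tr(A_t\sigma)$, with $0\le A_t\le\one$. Inserting $\one=\psi\psi^*+\Pi$ in $A_t^{1/2}\sigma^{1/2}$ and taking Hilbert--Schmidt norms gives
\[
\sqrt{\Tr(A_t\sigma)}\le\sqrt{\langle\psi,A_t\psi\rangle}+\sqrt{\|\Pi A_t\Pi\|\,\Tr(\Pi\sigma)}.
\]
Hence $e_j:=\eps(jT)$ satisfies $\sqrt{e_{j+1}}\le\sqrt\alpha+\sqrt{\Gamma T}+(1-p/2)\sqrt{e_j}$, so that $\limsup e_j\le8(\alpha+\Gamma T)/p^2$. The average of $\eps$ over $[jT,(j+1)T]$ is at most $2\alpha+2e_j+\Gamma T$.
\end{proof}

\section{Optimal stabilization by local controllers}
\label{sec:general}
Let $\cO_k$ be the complex span of the operators acting on at most $k$ of the $n$ qubits, and define
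\[
\cD:=\bigcap\{\ker O\,|\ O\in\cO_k,\ O\psi=0\}.
\]
This subspace contains $\psi$. We first develop the tools for lower bounds, then design the controllers, and finally combine the two.

\subsection{Preliminary results on the persistence of errors}
Let $y'$ be an independent copy of $y$, and set $B_j:=\sqrt{\eta_j}\,y_j+\sqrt{1-\eta_j}\,y_j'$. Let $M_{t,s}$ solve
\begin{equation}
dM_{t,s}=(G+\gamma G_\cN)M_{t,s}\,dt+\sum_jL_jM_{t,s}\,dB_j(t),\qquad M_{s,s}=\one .
\label{eq:M}
\end{equation}
Denote by $\E'$ the average over $y'$, which is included in $\E_0$ from now on. By It\^o's formula, $\sigma\mapsto\E'(M_{t,s}\sigma M_{t,s}^*)$ is the propagator of~\eqref{eq:sme} with the terms $\gamma E_l\varrho E_l^*$ deleted. Variation of constants yields, for $t_0\le t$,
\begin{equation}
\varrho_t=\E'(M_{t,t_0}\varrho_{t_0}M_{t,t_0}^*)+\gamma\sum_l\int_{t_0}^t\E'(M_{t,s}E_l\varrho_sE_l^*M_{t,s}^*)\,ds .
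\label{eq:voc}
\end{equation}
We compare the evolutions without and with an error at time $s$,
\[
\Psi_t:=M_{t,s}\varrho_s^{1/2},\qquad \Phi_t=\Phi_t^{l,s}:=M_{t,s}E_l\varrho_s^{1/2}.
\]
Write $\|A\|_2^2:=\E_0\Tr(A^*A)$. Then $\|\Psi_t\|_2\le1$ and $\|\Phi_t\|_2\le1$. Since all terms in~\eqref{eq:voc} are positive,
\begin{equation}
\|\Pi\Psi_t\|_2^2\le\eps(t),\qquad\text{and}\qquad \eps(t)\ge\gamma\sum_l\int_{t-T}^t\|\Pi\Phi_t^{l,s}\|_2^2\,ds\quad\text{for }t\ge T.
\label{eq:two}
\end{equation}
The next lemma turns the persistence of errors into a bound on $\bar\eps$.

\begin{lemma}
\label{lem:avg}
Let $a,C_1,T>0$ and $\omega\ge0$. Suppose that for $r$ values of $l$, and whenever $0\le t-s\le T$,
\begin{equation}
\|\Pi\Phi_t^{l,s}\|_2\ge a-C_1\sqrt{\eps(s)}-C_1\sqrt{\eps(t)}-\Big(\omega\int_s^t\eps\Big)^{1/2}.
\label{eq:persist}
\end{equation}
Then
\[
\bar\eps\ge\frac{a^2r\gamma T}{2(1+6C_1^2r\gamma T+3r\gamma\omega T^2)} .
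\]
\end{lemma}
\begin{proof}
We have $\max\{a-x,0\}^2\ge a^2/2-x^2$ for $x\ge0$. Thus~\eqref{eq:two} and~\eqref{eq:persist} give
\[
\eps(t)\ge r\gamma\Big(\frac{a^2T}2-3C_1^2T\eps(t)-3(C_1^2+\omega T)\int_{t-T}^t\eps\Big).
\]
Integrate over $t\in[T,t_1]$, use $\int_T^{t_1}\int_{t-T}^t\eps\le T\int_0^{t_1}\eps$, divide by $t_1$ and let $t_1\to\infty$.
\end{proof}

To verify~\eqref{eq:persist}, we follow a correlation between the two evolutions. The adjoint generator is $\cL_t^\dagger(J):=G^*J+JG+\sum_jL_j^*JL_j$.

\begin{lemma}
\label{lem:J}
Let $J$ act on the qubits, with $\|J\|\le1$ and $\langle\psi,J\psi\rangle=0$. Set $a_0:=|\langle E_l\psi,J\psi\rangle|$. Then, for $0\le t-s\le T$,
\begin{equation}
\|\Pi\Phi_t\|_2\ge a_0-\Gamma T-2\sqrt{\eps(s)}-\sqrt{\eps(t)}-\int_s^t\big|\E_0\langle\Phi_u,\cL_u^\dagger(J)\Psi_u\rangle\big|\,du .
\label{eq:J}
\end{equation}
If $\cL_u^\dagger(J)=\cL_u^\dagger(J)\Pi$ and $\|\cL_u^\dagger(J)\|\le b$ for all $u$, and if $\Gamma T\le a_0/2$, then~\eqref{eq:persist} holds with $a=a_0/2$, $C_1=2$ and $\omega=b^2T$.
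\end{lemma}
\begin{proof}
Let $f(t):=\E_0\langle\Phi_t,J\Psi_t\rangle$. The mean state of the qubits at time $s$ is within $2\sqrt{\eps(s)}$ of $\psi\psi^*$ in trace norm, so $|f(s)|\ge a_0-2\sqrt{\eps(s)}$. Since $J=\Pi J+\psi\psi^*J\Pi$, we have $|f(t)|\le\|\Pi\Phi_t\|_2+\sqrt{\eps(t)}$. By It\^o's formula,
\[
f'(u)=\E_0\big\langle\Phi_u,\big(\cL_u^\dagger(J)+\gamma G_\cN^*J+\gamma JG_\cN\big)\Psi_u\big\rangle,
\]
and $2\gamma\|G_\cN\|\le\Gamma$. This proves~\eqref{eq:J}. Under the additional assumptions, the integral in~\eqref{eq:J} is at most $b\int_s^t\sqrt\eps\le(b^2T\int_s^t\eps)^{1/2}$.
\end{proof}

\subsection{Controller design}
We describe quantum channels acting on the ancilla alone as instantaneous. Remark~\ref{rem:fast} justifies this.

\begin{proposition}
\label{prop:23}
There is an absolute constant $C$ such that $\eps_*(\gamma)\le C(\Gamma/g)^{2/3}$ for all $n$, all $k\ge1$, every target and every noise.
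\end{proposition}
\begin{proof}
We may assume $\Gamma\le g$. The ancilla consists of a control qubit, initially in $|0\rangle$, and an $n$-qubit register, initially in $\psi$. The Hamiltonian
\[
\frac g2\,|1\rangle\langle1|\otimes\sum_{i=1}^n(\one-\mathrm{SWAP}_{i,i'}),
\]
where $i'$ is the $i$-th qubit of the register, is $1$-local with strength $g$. In time $\pi/g$ it performs a controlled swap of the system and the register. Two such swaps, separated by a controlled reflection of the register, apply the controlled reflection $2\psi\psi^*-\one$ to the system.

Fix an integer $\nu\ge1$ and set $\delta:=\pi/(4\nu)$. Let $R_\delta$ be the real rotation of the control qubit by the angle $\delta$. An \emph{amplification step} consists of $R_\delta$, the controlled reflection of the system, and $\sigma_zR_{-\delta}$ on the control qubit.

If the system starts in $\psi$, the step returns the joint state to its initial value, and the infidelity never exceeds $\sin^2\delta$. On $\psi^\perp$, the step acts only on the control qubit, as $\sigma_zR_{-\delta}\sigma_zR_\delta=R_{2\delta}$. After $\nu$ steps the control qubit is therefore in $|0\rangle$ on $\psi$ and in $|1\rangle$ on $\psi^\perp$. We finish the cycle with one controlled swap and a reset of the ancilla.

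Without noise, this cycle of length $T=(2\nu+1)\pi/g$ maps every state to $\psi$. Removing the noise from the current and the previous cycle shows that $\eps(t)\le\delta^2+2\Gamma T$ for large $t$. Take $\nu=\lceil(g/\Gamma)^{1/3}\rceil$.
\end{proof}

\begin{proposition}
\label{prop:1}
If $\chi_l\perp\cD$ for all $l$, then $\eps_*(\gamma)\le C\gamma$.
\end{proposition}
\begin{proof}
Let $O_1,\dots,O_q$ span $\{O\in\cO_k\,|\,O\psi=0\}$, so that $\Theta:=\sum_hO_h^*O_h$ has kernel $\cD$. Add to the previous ancilla a pointer with basis $|0\rangle,\dots,|q\rangle$, initially in $|0\rangle$. Denote by $v_0$ the initial state of the whole ancilla.

After each amplification step we insert a \emph{detection step}. First, we apply
\[
\kappa\sum_{h=1}^q\big(O_h\otimes|h\rangle\langle0|+O_h^*\otimes|0\rangle\langle h|\big)
\]
for one unit of time. Next, we swap the system and the register, controlled on the pointer being orthogonal to $|0\rangle$. Finally, an ancilla channel tests whether the pointer is in $|0\rangle$ and, if it is not, resets the ancilla to $v_0$. For a small fixed $\kappa>0$, this step is $k$-local with strength $g$. When the pointer is found in $|0\rangle$, the system undergoes $\cos(\kappa\sqrt\Theta)$, which is the identity on $\cD$ and a strict contraction on $\cD^\perp$. Otherwise the joint state is restored to $\psi\otimes v_0$.

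The new cycle has length $T\le C\nu$. Without noise it still maps every state to $\psi$, because $\cos(\kappa\sqrt\Theta)$ fixes $\psi$ and preserves $\psi^\perp$. The noiseless trajectory $x_s$ issued from $\psi\otimes v_0$ is pure and periodic. It has infidelity at most $\delta^2$ and satisfies $\|x_s-\psi\otimes v_0\|\le C\delta$.

Let $0\le A_{t,s}\le\one$ be the operator whose expectation in the joint state at time $s$ is the noiseless infidelity at time $t$. From $\langle x_s,A_{t,s}x_s\rangle\le\delta^2$ we obtain
\begin{equation}
\|A_{t,s}(\psi\otimes v_0)\|\le C\delta .
\label{eq:A1}
\end{equation}
We claim that, for every unit vector $\chi\in\cD^\perp$,
\begin{equation}
\langle\chi\otimes v_0,A_{t,s}(\chi\otimes v_0)\rangle\le C\big(e^{-c(t-s)}+\delta\big).
\label{eq:A2}
\end{equation}
If $s$ falls in an amplification step, the rest of this step changes $\chi\otimes v_0$ by $O(\delta)$, and we discard this change. From then on, the state between steps is a mixture of two parts. The first part has been restored, and follows the trajectory $x$. In the second, the system is in $\cD^\perp$, the register is in $\psi$ and the pointer is in $|0\rangle$. Amplification steps preserve this structure. The end of a cycle can only move weight to the first part, and each complete detection step moves at least a fixed fraction of the remaining weight. This proves~\eqref{eq:A2}.

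Let $t$ be large and let $t_0$ be the beginning of the preceding cycle. Write $\sigma_s$ for the noisy mean state. Duhamel's formula gives
\[
\eps(t)=\Tr(A_{t,t_0}\sigma_{t_0})+\gamma\int_{t_0}^t\Tr\big(A_{t,s}\cN(\sigma_s)\big)\,ds .
\]
The first term is at most $\delta^2$. Moreover, $\sigma_s$ is within $2\Gamma T$ of $x_sx_s^*$ in trace norm. Using~\eqref{eq:A1}, we find
\[
\Tr\big(A_{t,s}\cN(\sigma_s)\big)=\sum_l\langle\chi_l\otimes v_0,A_{t,s}(\chi_l\otimes v_0)\rangle+O(\delta+\gamma T).
\]
By~\eqref{eq:A2} and $\delta T\le C$, it follows that $\eps(t)\le C(\nu^{-2}+\gamma+\gamma^2\nu^2)$. Take $\nu=\lceil\gamma^{-1/2}\rceil$.
\end{proof}

\begin{remark}
\label{rem:fast}
Both estimates of $\eps(t)$ use only the evolution on $[t-4T,t]$, starting from an arbitrary joint state. They are therefore stable under approximations which are uniform on intervals of length $4T$. Any ancilla channel can be approximated in an arbitrarily short time, by strongly damping an auxiliary space and then applying a fast unitary dilation.

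The controllers can even be made time-independent. Build them with $g/2$ in place of $g$, so that the swap and detection couplings together have strength at most $g$. Add a cyclic clock with $d$ states and the $d$ channels $\sqrt{d/T}\,|j+1\rangle\langle j|$, and apply the generator of time $jT/d$ when the clock is in $|j\rangle$. The protocol is piecewise constant, and the clock moves uniformly in the limit $d\to\infty$ by the law of large numbers. This gives the required approximation.
\end{remark}

\subsection{Main results on the optimal infidelity}
\begin{theorem}[Dichotomy]
\label{thm:main}
Let $k\ge1$ and $g>0$, and assume \textbf{(A0)}.
\begin{enumerate}
\item[(i)] If $\chi_l\perp\cD$ for all $l$, then $\eps_*(\gamma)\asymp\gamma$.
\item[(ii)] Otherwise, $\eps_*(\gamma)\asymp\gamma^{2/3}$.
\end{enumerate}
In both cases the optimal order is attained by time-independent Lindblad generators on the qubits and an ancilla, both generator and ancilla depending on $\gamma$.
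\end{theorem}
\begin{proof}
The upper bounds are Propositions~\ref{prop:23} and~\ref{prop:1}, with Remark~\ref{rem:fast}. For the lower bounds, terms acting on the ancilla alone do not contribute to $\cL_t^\dagger(J)$ when $J$ acts on the qubits. Hence $\|\cL_t^\dagger(J)\|\le b:=2ng$ whenever $\|J\|\le1$.

For (i), choose $\chi_l\neq0$ and $J=\chi_l\psi^*/\|\chi_l\|$, so that $a_0=\|\chi_l\|$. Take $T=a_0/(4b)$. For small $\gamma$, Inequality~\eqref{eq:J} gives~\eqref{eq:persist} with $a=a_0/2$ and $\omega=0$. Lemma~\ref{lem:avg} yields $\bar\eps\ge c\gamma$.

For (ii), choose $l$ and $\varphi\in\cD\cap\psi^\perp$ with $\langle\varphi,E_l\psi\rangle\ne0$. By the definition of $\cD$, the formula
\[
J(O\psi):=O\varphi,\qquad O\in\cO_k,
\]
defines a linear map on $\cO_k\psi$. Extend it by zero on the orthogonal complement, and rescale $\varphi$ so that $\|J\|\le1$. Then $J\psi=\varphi$, hence $a_0>0$.

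Every operator $A$ acting on at most $k$ qubits and the ancilla satisfies $JA(\psi\otimes v)=AJ(\psi\otimes v)$ for all ancilla vectors $v$. Apply this to $H_S$, $L_j$ and $L_j^*L_j$. We find that both
\[
[H_S,J]\qquad\text{and}\qquad L_j^*JL_j-\tfrac12L_j^*L_jJ-\tfrac12JL_j^*L_j
\]
annihilate $\psi\otimes v$. Thus $\cL_t^\dagger(J)=\cL_t^\dagger(J)\Pi$. Take $T=\gamma^{-1/3}$. For small $\gamma$, Lemmas~\ref{lem:avg} and~\ref{lem:J} give
\[
\bar\eps\ge\frac{c\,\gamma T}{1+\gamma T+\gamma T^3}\ge c\,\gamma^{2/3}.\qedhere
\]
\end{proof}

\begin{example}
If $\psi$ is a stabilizer state with generators of weight at most $2k$, then $\cD=\mathbb C\psi$ and case (i) holds. Indeed, a generator factors as $AA'$ with Pauli strings $A,A'\in\cO_k$, and the kernel of $A-A'$ is its fixed space. This covers GHZ states when $k\ge n/2$, in agreement with the threshold of~\cite{TV14}. The W state falls under case (i) already for $k=1$, since it spans the common kernel of $\sum_iZ_i-(n-2)\one$ and of the operators $|0\rangle\langle1|_i-|0\rangle\langle1|_j$.
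\end{example}

We now follow the dependence on $n$ for GHZ states. Set
\begin{equation}
\psi:=\frac{|0\cdots0\rangle+|1\cdots1\rangle}{\sqrt2},\qquad\varphi:=\frac{|0\cdots0\rangle-|1\cdots1\rangle}{\sqrt2}.
\label{eq:ghz}
\end{equation}
The other GHZ states are obtained from $\psi$ by single-qubit Pauli operators. Let $P$ be the projection onto $K:=\mathrm{span}\{\psi,\varphi\}$, and $Q:=\one-P$.

\begin{lemma}
\label{lem:ghz}
If $k<n/2$, there is a real diagonal matrix $J$ with $\|J\|=1$ and $J\psi=\varphi$ such that every $k$-local controller with strength $g$ satisfies
\[
\cL_t^\dagger(J)=Q\cL_t^\dagger(J)Q,\qquad\|\cL_t^\dagger(J)\|\le b:=\frac{4gn}{n-2k}.
\]
\end{lemma}
\begin{proof}
Let $w$ be the Hamming weight operator. Take $J=h(w)$, where $h=1$ on $[0,k]$, $h=-1$ on $[n-k,n]$, and $h$ is affine in between. An operator on $k$ qubits changes the weight by at most $k$. It therefore commutes with $J$ when applied to $|0\cdots0\rangle$ or $|1\cdots1\rangle$. As in the previous proof, $\cL_t^\dagger(J)P=0$. Since $\cL_t^\dagger(J)$ is Hermitian, the first claim follows.

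In the contribution of a term supported on $S$, we may replace $J$ by $J-h(w_{S^c})$, where $w_{S^c}$ is the weight outside $S$. This difference has norm at most $2|S|/(n-2k)$. Finally, $\sum_S|S|\|H_S\|+\sum_j|S_j|\|L_j\|^2\le ng$.
\end{proof}

\begin{theorem}
\label{thm:ghz}
Let $\psi$ be the GHZ state~\eqref{eq:ghz}. Suppose that $H_\cN=0$ and that the $E_l$ are distinct single-qubit Pauli matrices, among which are $Z_1,\dots,Z_n$. There are absolute constants $c,C>0$ such that, for all $1\le k<n/2$ and all $\gamma,g>0$,
\[
c\min\Big\{1,\Big(\frac{(n-2k)\gamma}g\Big)^{2/3}\Big\}\le\eps_*(\gamma)\le C\min\Big\{1,\Big(\frac{n\gamma}g\Big)^{2/3}\Big\}.
\]
In particular, the two bounds agree up to an absolute factor when $k\le n/4$.
\end{theorem}
\begin{proof}
Here $\Gamma\le6n\gamma$, so the upper bound follows from Proposition~\ref{prop:23}. With $J$ from Lemma~\ref{lem:ghz}, each $Z_i$ has $a_0=1$. Take $T=\min\{(12n\gamma)^{-1},(n\gamma b^2)^{-1/3}\}$. Lemmas~\ref{lem:avg} and~\ref{lem:J}, with $r=n$, give
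\[
\bar\eps\ge\frac{n\gamma T}{8(1+24n\gamma T+3n\gamma b^2T^3)}\ge\frac1{48}\min\Big\{\frac1{12},\Big(\frac{(n-2k)\gamma}{4g}\Big)^{2/3}\Big\}.\qedhere
\]
\end{proof}

\section{Optimal stabilization by measurement-based feedback}
\label{sec:mb}
In this section we show that, for most targets, classical processing of the records cannot replace the control qubit of Proposition~\ref{prop:23}. We assume the following.
\begin{enumerate}
\item[\textbf{(A1)}] No nonzero element of $\cO_{3k}$ annihilates $\psi$.
\end{enumerate}
For fixed $k$ and large $n$, this holds for almost every $\psi$. Indeed, the number $d$ of Pauli strings $A$ of weight at most $3k$ then satisfies $d^2\le N$. For a uniformly distributed $\psi$, the off-diagonal entries of the Gram matrix of the vectors $A\psi$ have mean square $1/(N+1)$. For some $\psi$, this matrix is thus at Hilbert--Schmidt distance less than one from the identity. Its determinant is real analytic in $\psi$ and not identically zero, so it is nonzero almost everywhere.

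Without ancilla, we may replace the operator $J$ by a nonlinear map, which commutes with local operators to one more order. Below, $D$ denotes the real differential.

\begin{lemma}
\label{lem:nonlin}
Assume \textbf{(A1)} and let $\varphi\perp\psi$ be a unit vector. There is a smooth map $\cJ:\mathbb C^N\setminus\{0\}\to\mathbb C^N$, with $\cJ(zx)=z\cJ(x)$ for all complex $z\ne0$, such that
\begin{align}
\|\cJ(x)-\langle\psi,x\rangle\varphi\|&\le C\|\Pi x\|,\label{eq:N0}\\
\|D\cJ(x)[Lx]-L\cJ(x)\|&\le C\|L\|\,\|\Pi x\|^2/\|x\|&&\text{if }L\in\cO_k,\label{eq:N1}\\
\|D^2\cJ(x)[Lx,Lx]\|&\le C\|L\|^2\,\|\Pi x\|^2/\|x\|&&\text{if }L,L^2\in\cO_k.\label{eq:N2}
\end{align}
\end{lemma}
The proof is given in Appendix~\ref{app}.

\begin{theorem}
\label{thm:mb}
Let $k\ge2$, and assume \textbf{(A0)} and \textbf{(A1)}. Then
\[
\eps_{\rm mb}(\gamma)\asymp\gamma^{1/2},\qquad\eps_*(\gamma)\asymp\gamma^{2/3},
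\]
and the order $\gamma^{2/3}$ is attained with a single ancilla qubit.
\end{theorem}
\begin{proof}
\emph{Lower bound without ancilla.} Choose $\chi_l\ne0$ and apply Lemma~\ref{lem:nonlin} with $\varphi=\chi_l/a_0$, where $a_0:=\|\chi_l\|\le1$. Let $x^i_t$ and $z^i_t$ be the $i$-th columns of $\Psi_t$ and $\Phi_t$. If $x_s^i=0$, both columns vanish identically and we ignore them. Otherwise $x^i_t$ never vanishes, as $M_{t,s}$ is invertible.

For a constant $\lambda>1$, let $\tau_i$ be the first time $t\ge s$ at which $\|z^i_t\|\ge\lambda\|x^i_t\|$, and set
\[
f(t):=\sum_i\E_0\big\langle z^i_{t\wedge\tau_i},\cJ(x^i_{t\wedge\tau_i})\big\rangle .
\]
The processes $\|z^i_t\|^2$ are supermartingales with total mean at most one. At time $\tau_i$, the inner product has modulus at most $C\|z^i_{\tau_i}\|^2/\lambda$. Together with~\eqref{eq:N0} and~\eqref{eq:two}, this gives
\[
|f(s)|\ge a_0-C\sqrt{\eps(s)},\qquad|f(t)|\le\|\Pi\Phi_t\|_2+C\sqrt{\eps(t)}+C/\lambda .
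\]
Write $R_L(x):=D\cJ(x)[Lx]-L\cJ(x)$. By It\^o's formula and the identity $G+G^*+\sum_jL_j^*L_j=0$, the drift of $\langle z,\cJ(x)\rangle$ is
\[
\Big\langle z,\;R_G(x)+\sum_jL_j^*R_{L_j}(x)+\frac12\sum_jD^2\cJ(x)[L_jx,L_jx]\Big\rangle+O(\gamma\|z\|\|x\|).
\]
The stochastic integrals are martingales, since their integrands are bounded by a multiple of $\|z\|\|x\|$. Terms of the controller with empty support are scalars, and contribute nothing by homogeneity. For the other terms, $\|H\|+\sum_j\|L_j\|^2\le ng$, and $G,L_j,L_j^2\in\cO_k$. By~\eqref{eq:N1} and~\eqref{eq:N2}, the first term of the drift has modulus at most $C\lambda\|\Pi x\|^2$ before the stopping time. Hence, for $t-s\le T$,
\[
|f(t)-f(s)|\le C\gamma T+C\lambda\int_s^t\eps .
\]
Fix a large $\lambda$ and take $T=\gamma^{-1/2}$. For small $\gamma$ we obtain
\[
\|\Pi\Phi_t\|_2\ge\frac{a_0}2-C\sqrt{\eps(s)}-C\sqrt{\eps(t)}-\omega\int_s^t\eps,
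\]
with $\omega$ independent of $T$. We may replace $\omega\int_s^t\eps$ by its square root. This weakens the inequality if that quantity is at most one, and gives a trivial inequality otherwise. Lemma~\ref{lem:avg} now yields
\[
\bar\eps\ge\frac{c\,\gamma T}{1+\gamma T+\gamma T^2}\ge c\,\gamma^{1/2}.
\]

\emph{Upper bound without ancilla.} We use occasional repairs, in the spirit of~\cite{MS23}. Let $U$ be a product of two-qubit gates with $U|0\cdots0\rangle=\psi$. A repair consists of $U^*$, the unobserved channels $\sqrt g\,|0\rangle\langle1|_i$ during a time $1/g$, and $U$. It has a fixed duration and maps $\psi$ to $\psi$. It maps every state to one of fidelity at least $(1-e^{-1})^n$. One repair followed by idling up to time $T$ satisfies the assumptions of Lemma~\ref{lem:cycle} with $\alpha=C/T$. Take $T=\gamma^{-1/2}$.

\emph{One ancilla qubit.} By \textbf{(A1)} we have $\cD=\mathbb C^N$, so $\eps_*(\gamma)\asymp\gamma^{2/3}$ by Theorem~\ref{thm:main}. Since $k\ge2$, the controlled reflection in an amplification step can be realized by controlled two-qubit gates, without the register. Perform $\nu$ amplification steps, then a repair controlled by the ancilla, and reset the ancilla by strong damping, with an arbitrarily small error. Lemma~\ref{lem:cycle} gives $\bar\eps\le C(\nu^{-2}+\gamma\nu)$. Take $\nu=\lceil\gamma^{-1/3}\rceil$.
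\end{proof}

\section{Stabilization of GHZ states with only $z$-type measurements}
\label{sec:z}
We return to the GHZ state~\eqref{eq:ghz}, and to the measurements of~\cite[Section 5]{LAM22}. Let $P_S$ be the projection onto the plane $X_SK$, where $S$ and its complement are identified. We assume the following.
\begin{enumerate}
\item[\textbf{(A2)}] The $L_j$ are fixed real diagonal matrices whose joint eigenspaces are exactly the planes $X_SK$, and $0<\eta_j<1$ for all $j$.
\end{enumerate}
An example is $L_j=Z_jZ_{j+1}$ for $1\le j<n$, but the $L_j$ need not be local. Subtracting constants, which only shifts the records by known drifts, we suppose $L_jP=0$.

There is no ancilla and no other control channel, and the Hamiltonian is $k$-local with strength $g$. We denote the infimum of $\bar\eps$ in this class by $\eps_{\rm on}(\gamma)$. If the controller may also switch the measurements off and on, we denote it by $\eps_{\rm sw}(\gamma)$. In the whole section, $2\le k<n/2$.

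\subsection{Preliminary results on the noiseless system}
Here $\gamma=0$ and the measurements are on. When $H=0$, the block $P\varrho_tP$ is constant, and
\[
\Tr(P_S\varrho_t)=\Tr(P_S\varrho_0)\exp\big(v_S\cdot y(t)-|v_S|^2t/2\big).
\]
The $j$-th entry of $v_S$ is $2\sqrt{\eta_j}$ times the eigenvalue of $L_j$ on $X_SK$. By \textbf{(A2)} the vectors $v_S$ are distinct, and $v_\emptyset=0$. Thus the record is a mixture of Wiener processes with drifts $v_S$ and weights $\Tr(P_S\varrho_0)$.

We use two consequences. First, $q_t:=\Tr(Q\rho_t)$ is a martingale, and as in the state reduction theorem of~\cite{LAM22},
\begin{equation}
\E\sqrt{q_t(1-q_t)}=\E_0\sqrt{\Tr(Q\varrho_t)\Tr(P\varrho_t)}\le\sum_{S\ne\emptyset}e^{-|v_S|^2t/8}\le Ce^{-ct}.
\label{eq:qsr}
\end{equation}
Second, define a \emph{parity test} of duration $R$ by setting $H=0$ and raising an alarm if the increment of $y$ has norm at least $\frac R2\min_{S\neq\emptyset}|v_S|$. The test leaves states of $K$ unchanged, with false alarm probability at most $Ce^{-cR}$. For any input $\sigma$, the unnormalized mean state in the absence of alarm is within $Ce^{-cR}$ of $P\sigma P$. For the diagonal blocks this is a Gaussian tail estimate, and positivity controls the off-diagonal blocks.

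The next lemma uses the switching idea of~\cite{MvH07}.
\begin{lemma}
\label{lem:return}
Set $p_0:=1/N$. The following controllers use only the Hamiltonians $0$ and $g\sum_iX_i$.
\begin{enumerate}
\item[(i)] There is a pulse of bounded random duration after which $\E\Tr(P\rho)\ge p_0$, for every initial state.
\item[(ii)] There is a feedback, independent of the initial state, such that $\E\Tr(Q\rho_t)\le Ce^{-ct}$ for every initial state.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\cL$ be the generator with $H=g\sum_iX_i$. We have
\[
\mathrm{Re}\langle A,\cL A\rangle=-\frac12\sum_j\langle[L_j,A],[L_j,A]\rangle .
\]
Hence $e^{t\cL}$ is a Hilbert--Schmidt contraction, and its time averages converge to the orthogonal projection onto $\ker\cL$. This kernel is the commutant of $H$ and the $L_j$. Its elements commute with all $P_S$, hence with all $Z_iZ_j$. Since $n\ge3$, they also commute with $gX_i=\sum_SP_{S\triangle\{i\}}HP_S$. Therefore $\ker\cL=\mathrm{span}\{\one,\bar X\}$. Every state in this space has $\Tr(P\rho)=2/N$. It suffices to draw the duration uniformly from a long enough interval.

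(ii) Suppose first that $\rho_0=\one/N$. Apply the pulse, wait with $H=0$ until $1-q_t\le p_0/2$, and repeat. Let $\theta\le\infty$ be the length of one pulse and the following wait. By (i) and the martingale property, $\mathbb P(\theta=\infty)\ge p_0/2$.

During the wait, $q_t\le C\sqrt{q_t(1-q_t)}$, so~\eqref{eq:qsr} gives $\E(q_t;t<\theta)\le Ce^{-ct}$. The maximal inequality for $q$ then gives $\mathbb P(t<\theta<\infty)\le Ce^{-ct}$. These bounds are uniform in the state at the start of the pulse. For a small $\beta\in(0,c)$, it follows that $\E(e^{\beta\theta};\theta<\infty)\le1-p_0/4$. Summing over the number of completed waits, we obtain
\[
\E q_t\le Ce^{-\beta t}\sum_{j\ge0}(1-p_0/4)^j .
\]
For another initial state we use the same function of the record. Since $\rho_0\le N(\one/N)$, linearity and positivity of~\eqref{eq:sme} give the same bound, multiplied by $N$.
\end{proof}

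A \emph{restart} consists of the pulse in (i), followed with probability $1/2$ by the gate $Z_1$. This gate is generated by a Hamiltonian commuting with the $L_j$, and it exchanges $\psi$ and $\varphi$. A restart therefore produces a mean fidelity of at least $p_0/2$ from any state.

The following lemma provides a noisy measurement of $\bar X$ at a bounded cost in infidelity.
\begin{lemma}
\label{lem:round}
There are $0\le p_+<p_-\le1$ such that, for every $R\ge1$, there is a controller of duration at most $R+C$ which outputs a bit $\xi$ and has the following properties.
\begin{enumerate}
\item[(i)] From $\psi$, the final joint state of $\xi$ and the qubits is within $Ce^{-cR}$ in trace norm of the product of the Bernoulli law of parameter $p_+$ and $\psi\psi^*$. The same holds from $\varphi$, with $p_-$ and $\varphi\varphi^*$.
\item[(ii)] The eigenspace $\{\bar X=1\}$ is invariant. From any state supported in it, the time integral of the infidelity is at most $C$.
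\end{enumerate}
\end{lemma}
\begin{proof}
Partition the qubits into an even number $2d$ of blocks $I$ of size one or two. Let $S$ be the union of $d$ blocks, and let $\cL$ be the generator with $H=g\sum_IX_I$. The measurement part of $\cL$ multiplies each block $P_{S'}\sigma P_{S''}$ by a scalar. At least $d$ factors $H$ are needed to go from $K$ to $X_SK$, and $P_SH^dP=d!\,g^dX_S(\one+\bar X)P$. Taylor expansion thus gives, for unit vectors $x\in K$,
\[
\Tr\big(P_Se^{t\cL}(xx^*)\big)=(gt)^{2d}\|(\one+\bar X)x\|^2+O(t^{2d+1}).
\]
Fix $t_0>0$ for which this quantity differs between $x=\psi$ and $x=\varphi$.

Apply $H$ for the time $t_0$, and then the zero Hamiltonian for one unit of time. Mixtures with different weights of Gaussian laws with distinct means and the same covariance are different. Hence some event of this last record has probabilities $p_+<p_-$ for the inputs $\psi$ and $\varphi$. Let $\xi$ be its indicator. Finally, apply the feedback of Lemma~\ref{lem:return}(ii) for the time $R$.

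All the operators used commute with $\bar X$. Its two eigenspaces meet $K$ in $\mathbb C\psi$ and $\mathbb C\varphi$, and $\Pi=Q$ on $\{\bar X=1\}$. Both claims now follow from Lemma~\ref{lem:return}(ii).
\end{proof}

\subsection{Main result on permanent and switchable measurements}
\begin{theorem}
\label{thm:z}
Let $\psi$ be the GHZ state~\eqref{eq:ghz} and $2\le k<n/2$. Assume \textbf{(A2)}, and suppose that $\langle\varphi,E_l\psi\rangle\ne0$ for some $l$, as is the case for dephasing. Then
\[
\eps_{\rm on}(\gamma)\asymp\gamma^{1/2},\qquad\eps_{\rm sw}(\gamma)\asymp\gamma^{2/3}.
\]
Both lower bounds remain valid if the $z$-type measurements are combined with any $k$-local controller with strength $g$, ancilla included.
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Take $J$ from Lemma~\ref{lem:ghz}. It commutes with the $z$-type operators, which therefore do not contribute to $\cL_t^\dagger(J)$. Lemmas~\ref{lem:avg} and~\ref{lem:J}, with $T=\gamma^{-1/3}$, give $\bar\eps\ge c\gamma^{2/3}$.

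Suppose now that the measurements are permanent. In~\eqref{eq:M}, replace $dB_j$ by $\sqrt{\eta_j}\,dy_j$ for the $z$-type channels. The sums over $j$ below run over these channels. Formula~\eqref{eq:voc} acquires the additional positive source terms $(1-\eta_j)L_j\varrho_sL_j$, so~\eqref{eq:two} and Lemma~\ref{lem:avg} remain valid. Inequality~\eqref{eq:J} holds with $\cL_u^\dagger(J)$ replaced by
\[
F_u:=\cL_u^\dagger(J)-\sum_j(1-\eta_j)L_jJL_j .
\]
We have $F_u=QF_uQ$ and $\|F_u\|\le C$. By \textbf{(A2)}, $\sum_j(1-\eta_j)L_j^2\ge\mu Q$ for some $\mu>0$. Consequently $\frac d{du}\|\Phi_u\|_2^2\le-\mu\|Q\Phi_u\|_2^2$, and $\int_s^\infty\|Q\Phi_u\|_2^2\,du\le1/\mu$. Since $Q\le\Pi$,
\[
\int_s^t\big|\E_0\langle\Phi_u,F_u\Psi_u\rangle\big|\,du\le C\int_s^t\|Q\Phi_u\|_2\|Q\Psi_u\|_2\,du\le C\Big(\frac1\mu\int_s^t\eps\Big)^{1/2}.
\]
For $T=\gamma^{-1/2}$ and small $\gamma$, Inequality~\eqref{eq:persist} thus holds with $\omega$ independent of $T$. Lemma~\ref{lem:avg} gives $\bar\eps\ge c\gamma^{1/2}$.

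\emph{Upper bound for permanent measurements.} Let $T$ be large and $R=\lceil C_0\log T\rceil$, where $C_0$ is a large constant. A cycle starts with a parity test of duration $R$. If there is no alarm, we repeat the controller of Lemma~\ref{lem:round} and obtain bits $\xi_1,\xi_2,\dots$. We stop at the first $j$ such that
\[
\xi_1+\dots+\xi_j<j(p_++p_-)/2,
\]
and raise an alarm if this has not happened after $R$ repetitions. After any alarm we restart. The rest of the cycle is spent with $H=0$, which preserves the mean fidelity. The active part lasts $O(\log^2T)$.

We check the assumptions of Lemma~\ref{lem:cycle}. From $\psi$ or $\varphi$, up to a total error $CRe^{-cR}$, the bits are independent Bernoulli variables and the state returns to its initial value after each repetition.

From $\psi$, Hoeffding's inequality bounds the probability of not having stopped after $j$ repetitions by $e^{-cj}+CRe^{-cR}$. The expected number of repetitions is therefore bounded. For large $C_0$, the alarm probability and the final infidelity are $O(1/T)$. By Lemma~\ref{lem:round}(ii), the integral of the infidelity over the cycle is bounded. We may thus take $\alpha=C/T$.

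From a state supported in $\psi^\perp$, the part which passes the parity test is within $Ce^{-cR}$ of a multiple of $\varphi\varphi^*$. For Bernoulli variables of parameter $p_-$, the walk $\sum_{i\le j}(\xi_i-(p_++p_-)/2)$ has positive drift, and stays nonnegative forever with some probability $p_1>0$. An alarm therefore occurs with probability at least $p_1/2$, and we may take $p=p_0p_1/4$. Lemma~\ref{lem:cycle} gives $\bar\eps\le C(1/T+\gamma T)$. Take $T=\gamma^{-1/2}$.

\emph{Upper bound for switchable measurements.} With the measurements off, a moving domain wall can play the role of the control qubit. Define the two-body Hamiltonians
\[
A_j:=\tfrac12Y_j(Z_{j+1}-Z_{j-1})\quad(2\le j\le n-1),\qquad A_n:=\one-\mathrm{SWAP}_{1,n},
\]
and the pulse sequence $V:=e^{-i\pi A_n/2}\cdots e^{-i\pi A_2/2}$. Each $A_j$ annihilates $K$ and commutes with $\bar X$. The successive pulses act as
\[
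|10\cdots0\rangle\mapsto|110\cdots0\rangle\mapsto\dots\mapsto|1\cdots10\rangle\mapsto|01\cdots1\rangle .
\]
Hence $V$ fixes $\psi$, $\varphi$ and $X_1\psi$, and changes the sign of $X_1\varphi$. For $\delta=\pi/(4\nu)$, consider
\[
W:=Z_1Z_2\,e^{i\delta X_1}\,V\,e^{-i\delta X_1},
\]
which takes a bounded time. It fixes $\psi$, with intermediate infidelity at most $\sin^2\delta$. On $\mathrm{span}\{\varphi,X_1\varphi\}$ we have $V=Z_1Z_2$, and so $W=e^{-2i\delta X_1}$. Thus $W^\nu\varphi=-iX_1\varphi\perp K$.

A cycle consists of a parity test, $W^\nu$ with the measurements off, a second parity test, and a restart if either test raised an alarm. Give the tests the duration $C_0\log\nu$ with $C_0$ large, and pad the cycle to a fixed length $T\le C\nu$. From $\psi$, the infidelity stays below $C\nu^{-2}$. From $\psi^\perp$, the part which passes the first test is close to a multiple of $\varphi\varphi^*$, and is caught by the second test. For large $\nu$, Lemma~\ref{lem:cycle} applies with $p=p_0/4$ and gives $\bar\eps\le C(\nu^{-2}+\gamma\nu)$. Take $\nu=\lceil\gamma^{-1/3}\rceil$.
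\end{proof}

\section{Conclusion and perspectives}
We have determined the optimal order of the long-run infidelity under local control with an ideal ancilla, for every pure target and every Markovian noise satisfying \textbf{(A0)}. The only exponents are $1$ and $2/3$. The exponent falls to $1/2$ for generic targets when there is no ancilla, and for dephased GHZ states with $2\le k<n/2$ under permanent imperfect $z$-type measurements. In the latter case, interrupting the measurements restores the exponent $2/3$ with two-body Hamiltonians.

Several questions remain. We have not classified the measurement-based exponent for all targets, and we have not treated permanent $z$-type measurements of unit efficiency or records of counting type. Apart from Proposition~\ref{prop:23} and Theorem~\ref{thm:ghz}, our constants are not tracked in $n$. It would be interesting to find the dependence on $n$ when the ancilla is itself noisy and geometrically local.

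\appendix
\section{Proof of Lemma~\ref{lem:nonlin}}
\label{app}
By \textbf{(A1)}, there is a matrix $J$ with $JO\psi=O\varphi$ for all $O\in\cO_{3k}$. In other words,
\begin{equation}
J\psi=\varphi,\qquad[J,O]\psi=0\quad\text{for all }O\in\cO_{3k}.
\label{eq:int}
\end{equation}
Let $\mathcal W:=(\cO_k\psi)^\perp$. The analytic map $(O,w)\mapsto x=e^O(\psi+w)$ from $\cO_k\times\mathcal W$ to $\mathbb C^N$ has the bijective differential $(O,w)\mapsto O\psi+w$ at the origin. It therefore provides coordinates near $\psi$, in which we define
\[
\cJ\big(e^O(\psi+w)\big):=e^OJ(\psi+w).
\]
Since $\cO_k$ contains the scalars, $\cJ(zx)=z\cJ(x)$ for $z$ near $1$.

Fix $L\in\cO_k$ with $\|L\|\le1$, and set $\delta:=\|O\|+\|w\|$. A dot denotes the derivative along the vector field $x\mapsto Lx$. Then $\dot O\in\cO_k$ and $\dot w\in\mathcal W$ are analytic in $(O,w)$ and linear in $L$. Define
\[
B:=e^{-O}Le^O-e^{-O}(e^O)^{\boldsymbol\cdot}.
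\]
Differentiating $x=e^O(\psi+w)$ gives $\dot w=B(\psi+w)$. Consequently,
\begin{equation}
R_L=\dot\cJ-L\cJ=e^O\big([J,B]w+[J,B]\psi\big).
\label{eq:R}
\end{equation}

The integral curve issued from $\psi$ is $(O,w)=(sL,0)$, and $B=0$ along it. Thus $B$ and $\dot B$ vanish at the origin, and $\|B\|+\|\dot B\|+\|\dot w\|\le C\delta$. It follows that $[J,B]w$ and its derivative $[J,\dot B]w+[J,B]\dot w$ have norm at most $C\delta^2$.

Next, up to a remainder of norm at most $C\delta^3$, the matrix $B$ equals
\[
L+[L,O]+\tfrac12[[L,O],O]-\dot O-\tfrac12[\dot O,O]-\tfrac16[[\dot O,O],O],
\]
which belongs to $\cO_{3k}$. By~\eqref{eq:int}, the analytic function $[J,B]\psi$ vanishes to third order at the origin. Its derivative therefore has norm at most $C\delta^2$. From~\eqref{eq:R} we conclude that
\[
\|R_L\|+\|\dot R_L\|\le C\delta^2 .
\]
Differentiating the definition of $R_L$ gives the identity
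\[
D^2\cJ(x)[Lx,Lx]=\dot R_L-R_{L^2}+LR_L .
\]
If $L^2\in\cO_k$, the right-hand side has norm at most $C\delta^2$. For $x=\psi+v$ with $v\perp\psi$ small, we have $\delta\le C\|v\|$. After rescaling $L$, this proves~\eqref{eq:N0}--\eqref{eq:N2} at such points.

Finally, multiply $\cJ(\psi+v)$ by a smooth cutoff function of $v$, which equals one near $v=0$ and has small support. Extend the result by complex homogeneity, and by zero on $\psi^\perp\setminus\{0\}$. The extension is smooth away from the origin and agrees with the previous map near $\psi$. Both sides of~\eqref{eq:N0}--\eqref{eq:N2} are homogeneous of degree one in $x$. These inequalities thus hold whenever $\|\Pi x\|/\|x\|$ is small, and they hold on the rest of the unit sphere by compactness.\hfill$\square$

\end{document}
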